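\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The mask is optimal]{The mask is optimal for the quantitative isoperimetric inequality in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M. Cicalese and G. P. Leonardi conjectured that the ratio $\delta(\Omega)/\lambda^2(\Omega)$ between the isoperimetric deficit and the squared Fraenkel asymmetry is minimized, among all planar sets, by a non-convex set bounded by eight arcs of circle, called the mask. We prove this conjecture. The best constant in the planar quantitative isoperimetric inequality $\delta\ge c_*\lambda^2$ is therefore $c_*\simeq0.39314$. The proof is based on a rearrangement along the medial axis which keeps track of two balls at the same time.
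\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$ have positive finite measure, and let $B_x$ be the ball of the same measure centered at $x$. The isoperimetric deficit and the Fraenkel asymmetry of $\Omega$ are
$$
\delta(\Omega)=\frac{P(\Omega)-P(B_0)}{P(B_0)},\qquad \lambda(\Omega)=\min_{x}\frac{|\Omega\Delta B_x|}{|\Omega|}.
$$
Fusco, Maggi and Pratelli \cite{FuMP} proved that $\delta\ge c(n)\lambda^2$ for some $c(n)>0$; see also \cite{FiMP,CL1}. Explicit constants, which are not sharp, can be found in \cite{HHW,FiMP,LZDJ}.

The best constant has been studied mostly in the plane. Among convex sets the minimum of $\delta/\lambda^2$ is $0.405585\ldots$, attained by a stadium \cite{Ca,AFN}. Along sequences converging to a disk the smallest limit is $\pi/(8(4-\pi))\simeq0.457$ \cite{CL1}. Among all planar sets a minimizer exists and is of class $C^{1,1}$ \cite{CL2,BCH}. Cicalese and Leonardi \cite{CL2} found a non-convex set, the \emph{mask}, with ratio $0.39314$, and conjectured that it is optimal. Bianchini, Croce and Henrot \cite{BCH} arrived at the same conjecture, and proved that a minimizer has at least two optimal balls.

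The conjecture is recalled by Croce and Henrot \cite{CH} and by Gambicchia, Pratelli and Torres-Latorre \cite{GPT}, who study optimal sets for the barycentric asymmetry. In that problem there is a single ball, and the curvature of a minimizer satisfies an explicit equation. For the Fraenkel asymmetry neither the number nor the position of the optimal balls is known in advance. Our result is the following.

\begin{theo}\label{main}
Let $M_*$ be the mask, defined in Section \ref{smask}, and let $c_*=\delta(M_*)/\lambda^2(M_*)\simeq0.39314$. Then
$$\delta(\Omega)\ge c_*\,\lambda^2(\Omega)$$
for every measurable set $\Omega\subset\R^2$ of positive finite measure.
\end{theo}

We do not try to locate the optimal balls. We fix a width $2h$ and slide two balls along the medial axis, towards the two ends of the set, until what sticks out of each has width $2h$. Each end is then symmetrized around the center of its ball, and the part in between is straightened. The new figure is compared with a strip of width $2h$: what it gains outside the strip must be lost inside, and both cost perimeter. For the mask all these steps are equalities. Most of the work is due to the side branches of the medial axis.

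The symmetrizations go back to Bonnesen \cite{Bo}, and were used with one ball in \cite{Ca,CL2}. The four-arc competitors of Lemma \ref{oneball} appear in \cite{BCH}. The straightening lemma is in the spirit of the Kneser--Poulsen inequality for continuous motions \cite{Cs}. All numerical statements below are evaluations of explicit elementary functions.

Section \ref{sprel} collects the tools. In Section \ref{smask} we define the mask and solve a finite dimensional problem. Sections \ref{sone} and \ref{stwo} contain the estimates with one and with two balls. Theorem \ref{main} is proved in Section \ref{sproof}.

\section{Preliminaries}\label{sprel}

From now on $B_z$ is the unit disk centered at $z$, $B=B_0$, and $m(\Omega)=\max_z|\Omega\cap B_z|$. If $|\Omega|=\pi$, then $\lambda=2-2m/\pi$, and we have to prove that
$$P(\Omega)\ge P_*(\lambda):=2\pi(1+c_*\lambda^2).$$
We use two known results.

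\begin{theo}[\cite{CL2,BCH}]\label{exist}
The ratio $\delta/\lambda^2$ has a minimizer among planar sets other than disks. Its boundary consists of finitely many disjoint closed curves of class $C^{1,1}$.
\end{theo}

\begin{theo}[\cite{AFN}]\label{afn}
Every planar convex set satisfies $\delta\ge0.4055\,\lambda^2$.
\end{theo}

Let $w(\beta)=\beta-\sin\beta\cos\beta$ and $W(\beta)=w(\beta)/\sin^2\beta$. A circular segment with chord $2b$ and half-angle $\beta$ has area $b^2W(\beta)$. As functions of $\cos\beta\in[0,1]$, $w$ is convex and $\sqrt w$ is concave. Hence
\begin{equation}\label{w}
2w(\beta)\le\pi(1-\cos\beta),\qquad 2w(\beta)\le\pi(1-0.6\cos\beta)^2 .
\end{equation}
Given $h\in(0,1)$, we set
$$a=\sqrt{1-h^2},\quad \Sigma=\{|y|\le h\},\quad \sigma=\sigma(h)=|\Sigma\cap B|=2(\arcsin h+ah),$$
and $\theta_h(R)=\arcsin(h/R)$. We denote by $D(s,\rho)$ the disk of center $(s,0)$ and radius $\rho$, and we put
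$$Q(s)=(B\cap\Sigma\cap\{x>s\})\setminus D(s,h),\qquad \tau(s)=|Q(s)|.$$
Finally, $\tau_0=\tau(1-h)=\sigma/2-2h(1-h)-\pi h^2/2$.

\subsection{The medial axis}
By an \emph{analytic domain} we mean a Jordan domain $E$ with real analytic boundary, different from a disk. By \cite{CCM}, the centers $z$ of its maximal disks $D_z$ form a finite tree with analytic edges, and $E$ is the union of these disks. Moreover, if two subtrees meet only at $z$, the unions of their disks meet exactly in $D_z$. We identify a closed subtree with the union of its disks. Area, perimeter and $|\cdot\cap B_z|$ then satisfy the inclusion--exclusion formula on subtrees.

Let $\rho(z)$ be the radius of $D_z$. A \emph{branch} at $z$ is the closure of a component of the tree minus $z$. It leaves $D_z$ through an arc of half-angle $\alpha$, and these arcs are disjoint. When a subtree grows with unit speed along an edge, this arc moves with normal velocity $\cos\varphi-\cos\alpha$, $|\varphi|<\alpha$. Therefore
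\begin{equation}\label{grow}
d\rho=-\cos\alpha\,ds,\qquad dP=2(\sin\alpha-\alpha\cos\alpha)\,ds\ge2\pi\, d\rho,\qquad d|K|=\rho\,dP .
\end{equation}
For a piece attached at $z$, the symbol $\Delta$ denotes its contribution once that of $D_z$ is subtracted.

\begin{lemma}[Straightening]\label{straight}
Let $K$ be a path $z(s)$, $s_0\le s\le s_1$, parametrized by arclength, on which $\rho<1$. Let $K'=\bigcup_sD(s,\rho(z(s)))$. Then $K$ and $K'$ have the same area and perimeter. If $|z(s_0)-z_0|\le s_0$, then at each $s$ the area of $K\cap B_{z_0}$ grows at least as fast as that of $K'\cap B$.
\end{lemma}

\begin{proof}
The two contact points of $D_{z(s)}$ move forward with speeds $\sin\alpha-\rho(\alpha'\pm\kappa)\ge0$, where $\kappa$ is the curvature of the edge. Thus $\sin\alpha\ge\rho\alpha'$. At a vertex, $\alpha$ jumps down. So $s+\rho\cos\alpha$ is nondecreasing, each disk of $K'$ touches $\partial K'$ at the angles $\pm\alpha$, and \eqref{grow} holds for $K'$.

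Since $|z(s)-z_0|\le s$, the arc $\partial D_{z(s)}\setminus B_{z_0}$ is not longer than $\partial D(s,\rho)\setminus B$. The latter is centered where the velocity $(\cos\varphi-\cos\alpha)_+$ is largest.
\end{proof}

\subsection{Symmetrization and calibrations}
Let $2R\,\theta(R)$ be the length of $A\cap\{|\cdot-z|=R\}$. The circular symmetrization of $A$ around $z$ is $A^z=\{Re^{i\varphi}:|\varphi|<\theta(R)\}$. It preserves inclusions and the area in each annulus. It maps a disk of radius $\rho$ at distance $s$ from $z$ onto $D(s,\rho)$. It does not increase the perimeter in any annulus.

If $\cB$ is a set of branches at $z$, we write $K_\cB$ for their union with $D_z$, and $\theta_\cB$ for the corresponding function. For $R>\rho(z)$ we have $\theta_\cB=\sum_{b\in\cB}\theta_b$, and $\theta_b(\rho+)=\alpha_b$.

Let $h\le r\le R$, and assume that the part of $A^z$ beyond the radius $R$ lies in $\Sigma$. The divergence theorem for the field $(\sqrt{1-y^2/r^2},\,y/r)$ shows that, in this region,
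\begin{equation}\label{tail}
\text{perimeter}-\frac{\text{area}}r\ge c_{r,R}(\theta(R)),\qquad c_{r,R}(\theta):=2\int_0^{R\sin\theta}\!\sqrt{1-\frac{y^2}{r^2}}\,dy+\frac{R^2w(\theta)}r .
\end{equation}
The function $c_{r,R}$ is concave, since $c_{r,R}'=2R\cos(\arcsin(\frac Rr\sin\theta)-\theta)$.

Now take $r=h$ and extend the field by $(0,\pm1)$ outside $\Sigma$. For any set $A$ containing the segment $\Sigma\cap\{x=s\}$ we obtain
\begin{equation}\label{half}
P(A;\{x>s\})\ge\frac{\pi h}2+\frac1h|A\cap\Sigma\cap\{x>s\}| .
\end{equation}
We also need the classical inequality for a drop on a line, in the following form.

\begin{lemma}\label{drop}
Let $u\not\equiv0$ be a nonnegative integer valued $BV$ function with bounded support in $\{y>0\}$. Let $\ell$ be the integral of its trace, and $U$ the measure of the set of heights where $u\not\equiv0$. For $0<\beta\le\pi/2$ and $\kappa=(1-\cos\beta)/U$,
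$$|Du|-\ell\cos\beta\ \ge\ \kappa\int u+\frac{w(\beta)}\kappa\ \ge\ 2\Big(w(\beta)\int u\Big)^{1/2}.$$
\end{lemma}

\begin{proof}
Let $v(0)=\cos\beta$, with $v'=\kappa$ at these heights and $v'=0$ elsewhere. Then $|Du|\ge\int v|\partial_yu|+\int\sqrt{1-v^2}\,|\partial_xu|$. The first term is at least $\ell\cos\beta+\kappa\int u$. The second is at least $\frac2\kappa\int_{\cos\beta}^1\sqrt{1-v^2}\,dv=w/\kappa$.
\end{proof}

\section{The mask}\label{smask}

\subsection{Definition}
For $\beta\in(0,\pi/2)$ and $k>1$, let $w=w(\beta)$ and
$$p=\frac{8(k+1)^2}k,\qquad q=4(k+1)^2\Big(2-\frac1{k^2}\Big),\qquad e=2(2k+1)^2\Big(1-\frac1{k^2}\Big),$$
$$r=\sqrt{\frac\pi{\pi+p\beta-qw}},\qquad h=r\cos\beta,\qquad b=\Big(2+\frac1k\Big)r\sin\beta,\qquad n=kb .$$
Consider the following $C^1$ curve, symmetric with respect to both axes. Its upper part consists of three arcs of half-angle $\beta$ with chords on $\{y=h\}$: a concave one over $[-n,n]$ and two convex ones over $\pm[n,n+2b]$. It is closed at each end by an arc of radius $r$. It encloses the signed area $\pi$, and its length is $L=r(2\pi+p\beta)$. We set
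$$\eps=2(n^2-b^2)W(\beta)=er^2w,\qquad m=\sigma(h)-\eps,\qquad\lambda=2-\frac{2m}\pi,$$
$$\Lambda=\frac{2(k+1)}{(2k+1)r},\qquad \widehat\Lambda=\frac{p\sin\beta}{4a}=\frac{b+n}a\,\Lambda .$$
The mask $M_*$ is the set bounded by this curve when
\begin{equation}\label{maskeq}
b+n=a,\qquad \Lambda\lambda=8\Big(\frac L{2\pi}-1\Big).
\end{equation}

For $k\in[1.19,1.195]$, the first equation has a unique solution $\beta\in(0.268,0.269)$. At the two endpoints this solution is $0.268746$ and $0.268196$, and the difference of the two sides of the second equation is about $3\cdot10^{-4}$ and $-8\cdot10^{-4}$. So \eqref{maskeq} has a solution $(\beta_*,k_*)$ in this range, with
$$\beta_*\simeq0.2686,\qquad h\simeq0.5042,\qquad\lambda\simeq0.7877,\qquad \frac{L/2\pi-1}{\lambda^2}\in(0.39313,0.39315).$$

\begin{lemma}
We have $m(M_*)=m$, so that $\lambda$ is the asymmetry of $M_*$.
\end{lemma}

\begin{proof}
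The vertical sections of $M_*$ are centered intervals, so it suffices to consider balls centered at $(x,0)$, $x\ge0$. Such a ball cuts the upper boundary at heights $h_-$ on the left and $h_+$ on the right (zero if it does not cut it). The derivative of the overlap is $2(h_+-h_-)$.

For $x\le b$ the two points lie on the convex arcs. Their horizontal distances from the tops of these arcs are $|x\mp(a-\sqrt{1-h_\pm^2})|$, so $h_+\ge h_-$. For $x\ge b$, consider the lines of slope $-\tan\beta$ through $(b+a,h)$ and $(b-a,h)$. The right point is below the first and the left point is above the second, so $h_+\le h_-$. The maximum is at $x=b$, where the overlap is $\sigma-\eps$.
\end{proof}

\subsection{Choice of the width}
With the same notation, let
$$\gamma=\pi h+\frac\pi h-L=\frac r{\cos\beta}\big[\pi(1-\cos\beta)^2+p\beta(1-\cos\beta)-qw\big],\qquad g=\frac\eps h+\frac\gamma2 .$$
We call $(\beta,k)$ \emph{admissible} if $k\le1.8$, $0.26\le h\le0.57$, $\lambda\ge0.68$, and
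\begin{equation}\label{adm}
\begin{gathered}
-\frac{12\,\eps}{13\,h}\le\gamma\le0,\qquad g\ge0.043,\qquad g+\pi h^2\ge0.45,\\
g\ge\frac{\tau_0}h-C_h,\quad\text{where } C_h=2\big(\sqrt{1+0.36h^2}-1\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{num}
Every $\lambda\in[0.68,1.62]$ is given by an admissible pair with $L\ge P_*(\lambda)$. Moreover, one can take $h\le0.464$ if $\lambda\ge0.894$, and $h\le0.45$, $g\ge\tau_0/h$ if $\lambda\ge0.95$.
\end{lemma}

\begin{proof}
We keep $k$ fixed on intervals and differentiate with respect to $\beta$. In the ranges used below, $\nu=-r'/r$ is decreasing and lies in $[0,1/(2\beta)]$. The functions $\eps,\lambda,\Lambda,\widehat\Lambda$ are increasing, and $h$ is decreasing. A direct computation gives
\begin{equation}\label{slope}
\frac\pi2\lambda'=4ah(\nu+\tan\beta)+\eps',\qquad\frac{dL}{d\lambda}=\frac\pi2\big[(1-\eta)\widehat\Lambda+\eta\Lambda\big],\qquad\eta=\frac{2\eps'}{\pi\lambda'} .
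\end{equation}

\emph{The interval $[0.778,0.842]$.} Take $k=k_*$ and $\beta\in[0.263,0.3]$, which covers this interval. There
$$\nu\ge1.12,\quad1.43\le\nu+\tan\beta\le1.55,\quad0.481\le h\le0.509,\quad\eps'\le0.29,\quad\lambda\ge0.777 .$$
Hence $\lambda'\le1.92$ and $\eta\le0.11$. It follows that
$$\Big(\log\frac{\widehat\Lambda}\lambda\Big)'=\cot\beta-\frac{h^2}{a^2}(\nu+\tan\beta)-\frac{\lambda'}\lambda\ge0.21,\qquad\Big(\log\frac\Lambda\lambda\Big)'=\nu-\frac{\lambda'}\lambda\ge-1.36 .$$
At $\beta_*$ we have $L=P_*(\lambda)$ and $\widehat\Lambda=\Lambda=8c_*\lambda$. Since $0.89\cdot0.21>1.2\cdot0.11\cdot1.36$, \eqref{slope} shows that $dL/d\lambda-P_*'(\lambda)$ has the sign of $\beta-\beta_*$. So $L\ge P_*(\lambda)$.

\emph{The other intervals.} We use the table below, computed with $0.39315$ in place of $c_*$. Here $\lambda_0=\lambda(\beta_0)$, and $D_0$ is a lower bound for $L-P_*$ at $\beta_0$.
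$$\begin{array}{c|c|l|c|l|r}
\text{interval}&k&\beta_0&\lambda_0&D_0&D_1\\\hline
{}[0.680,0.739]&9/5&0.218&0.73948&0.0035&0.144\\
{}[0.739,0.770]&7/5&0.25&0.77027&0.00046&0.068\\
{}[0.770,0.778]&5/4&0.261&0.77841&0.0001&0.019\\\hline
{}[0.842,0.861]&5/4&0.296&0.84166&0.00092&0.007\\
{}[0.861,0.894]&5/4&0.307&0.86055&0.0022&0.021\\
{}[0.894,0.950]&5/4&0.327&0.89388&0.0058&0.049\\
{}[0.950,1.007]&4/3&0.354&0.94888&0.0072&0.049\\\hline
{}[1.007,1.086]&5/4&0.4&1.00683&0.0299&-0.144\\
{}[1.086,1.203]&5/4&0.455&1.08582&0.056&-0.177\\
{}[1.203,1.354]&5/4&0.54&1.20285&0.101&-0.246\\
{}[1.354,1.513]&5/4&0.65&1.35338&0.147&-0.413\\
{}[1.513,1.620]&5/4&0.76&1.51205&0.142&-0.713
\end{array}$$
In the first group $\beta\le\beta_0$, and we bound the bracket in \eqref{slope} from above by $\max\{\widehat\Lambda,\Lambda\}(\beta_0)$. In the other two groups $\beta_0\le\beta\le0.83$, and
$$\frac\eta{1-\eta}\le\frac{er\sin\beta\tan\beta}{2a(\nu+\tan\beta)} .$$
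This gives $\eta\le\bar\eta$, with $\bar\eta=0.3$ in the second group and $\bar\eta=0.6$ in the third. There we bound the bracket from below by $((1-\bar\eta)\widehat\Lambda+\bar\eta\Lambda)(\beta_0)$. In all cases we get
$$L-P_*(\lambda)\ge D_0+D_1|\lambda-\lambda_0|-2.471(\lambda-\lambda_0)^2,$$
which is positive on the stated interval.

\emph{Admissibility.} The bracket defining $\gamma$, divided by $w$, increases with $\beta$ from the value $3p/4-q\ge-12e/13$. This gives the lower bound for $\gamma$. It also shows that $g$ is increasing, and that $\gamma\le0$ need only be checked at the right end of each range, where it holds.

At the left ends, $g>0.044$ in the first group and $g>0.0433$ for $k_*$. Further, $g>0.067$ for $\lambda\in[0.842,0.95]$, where $h\ge0.44$, and $g>0.128>\tau_0/h$ for $\lambda\ge0.95$. The function $\tau_0/h-C_h$ is decreasing, and it is less than $0.043$, $0.046$, $0.055$ at $h=0.49$, $0.48$, $0.44$. For $k_*$ and $h<0.49$ we have $g>0.05$. Finally, $g>0.25$ when $h<0.37$.
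\end{proof}

\subsection{A finite dimensional problem}
Fix an admissible pair, with its numbers $h,\eps,m,L,\gamma,g$. From now on $\beta\in[0,\pi/2)$ is a free variable, $w=w(\beta)$ and $r=h/\cos\beta$. We set
$$\psi(S)=2\sqrt{2wS}-\frac Sr,\qquad\psi_+(N)=2\sqrt{2wN}+\frac Nr,$$
$$\Psi(\beta,S)=\frac\pi r+r(\pi-2w)+2\psi(S)+\psi_+(S+\eps).$$
Note that $r(\pi-2w)=4\int_0^h\sqrt{1-y^2/r^2}\,dy$.

\begin{lemma}\label{finite}
For every $S\ge0$ there is $\beta$ such that $8wr^2\le S$ and $\Psi(\beta,S)\ge L$.
\end{lemma}

\begin{proof}
Let $\Phi(S)$ be the maximum of $\Psi(\cdot,S)$ under the constraint. Since $\Psi$ is strictly concave in $\cos\beta$, the maximum point is unique and continuous in $S$. It is positive for $S>0$. Also, $\Phi\to\infty$ at infinity. Let $S$ be a minimum point of $\Phi$.

If $S\le\eps/13$, then $\Phi(S)\ge\Psi(0,S)=\pi h+\pi/h+(\eps-S)/h\ge L$ by \eqref{adm}. So let $S>\eps/13$. The constraint is not active, for otherwise $\partial_S\Psi>0$ and $\Phi$ would be smaller just to the left of $S$. Hence both partial derivatives of $\Psi$ vanish. Writing $S=2b^2W(\beta)$ and $S+\eps=2n^2W(\beta)$, this means that
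$$\frac2b+\frac1n=\frac1{h\tan\beta},\qquad 4h(2b+n)+2h^2W\Big(\frac\pi2-\beta\Big)+S-\eps=\pi .$$
Our admissible pair solves this system, and there $\Psi=L$. Since $k=n/b<3.75$, it remains to prove uniqueness in this range.

The first equation gives $b=(2+1/k)h\tan\beta$ and $\eps=e(k)r^2w$. So $k$ is a decreasing function of $\beta$, and $b'\ge b/(\sin\beta\cos\beta)\ge2h$. One differentiation shows that $w\ge2\sin^3\beta\cos\beta/(1+2\cos^2\beta)$, that is, $W'/W\le1/(\sin\beta\cos\beta)$. From $n^2=b^2+\eps/(2W)$ we then get
$$(2b+n)'\ge\frac b{\sin\beta\cos\beta}\Big(2+\frac{3-k^2}{2k}\Big)\ge h .$$
As $W'\le2$ on $[0,\pi/2]$ and $S$ increases with $\beta$, the left-hand side of the second equation is strictly increasing.
\end{proof}

\section{Estimates with one ball}\label{sone}

\subsection{Small asymmetry}

\begin{lemma}\label{oneball}
Let $K$ be a subtree of an analytic domain, with $\rho<1$.
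\begin{enumerate}
\item If $|K|-m(K)\ge\pi\eta^2-2w(\arcsin\eta)$ with $0<\eta\le0.57$, then $P(K)\ge2\pi\eta+4\sqrt{1-\eta^2}$.
\item If $|K|=\pi$ and $0<\lambda(K)\le0.68$, then $P(K)\ge P_*(\lambda(K))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from a leaf and move $z$ into the branch containing the points of $K$ farthest from $z$, as long as this branch is unique. We stop at a point where two branches reach the maximal distance. Each circle around $z$ of intermediate radius then meets $\partial K$ in at least four points. So the perimeter does not increase if we replace the section of $K$ by two equal opposite arcs.

The new boundary crosses $\partial B$ at the points $(\pm\cos\theta,\pm\sin\theta)$. By Dido's inequality we may replace the four curves between them by arcs of circle, keeping the signed areas inside and outside $B$. At fixed areas, the derivative of the length in $\theta$ vanishes only when the arcs meet tangentially.

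(1) We may assume that the outer area is $O=\pi\eta^2-2w(\arcsin\eta)$, and we replace the inner arcs by their chords. The length decreases in $\theta$ where the outer arcs exceed half circles, and increases elsewhere. So it is minimal at $\sin\theta=\eta$ or at $\theta=\pi/2$. The first value is the stated one. The second is at least $2\sqrt{\pi(\pi+O)}$, which is larger for $\eta\le0.57$.

(2) Minimize the length over $\theta$ and over the inner area, subject to the latter being at most $m(K)$. The values $\theta=0,\pi/2$ are not optimal, so the arcs meet tangentially. The constraint is active, since otherwise the curve would be $\partial B$. If the minimizer is convex, then $B$ is an optimal ball for it by the Brunn--Minkowski inequality, and Theorem \ref{afn} applies.

Otherwise the inner arcs are concave, of half-angle $\beta\in(0,\pi/2)$. With $t=\tan\theta$,
$$\Big(2W\Big(\frac\pi2+\beta\Big)-\pi\Big)t^2+4t=\pi+2W(\beta),\qquad m(K)=\sigma(\sin\theta)-2W(\beta)\cos^2\theta .$$
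The first relation gives $t\le\pi/4$. The second then gives $\lambda\ge0.533$ and, since $m(K)\ge0.66\pi$, also $\beta\le0.28$. On this range $\theta$ decreases and $\lambda$ increases with $\beta$. The length is
$$2(\pi+2\beta)\frac{\sin\theta}{\cos\beta}+4\beta\frac{\cos\theta}{\sin\beta}.$$
Its derivative in $\lambda$ is $\pi/2$ times the jump of curvature $\cos(\theta-\beta)/(\sin\theta\cos\theta)$, which increases. So the length is a convex function of $\lambda$. For $\beta=0.15$ we find $\lambda\simeq0.66044$, length $7.3722$ and slope $2.899$. This tangent line is above the convex function $P_*$ at $0.533$ and at $0.68$.
\end{proof}

\subsection{Anchors}\label{sanchor}
Assume now that $h\le0.57$ and $\rho\le0.813$. The latter holds as soon as $m(K)\le0.66\pi$. We define the \emph{gain}
$$G(K)=\pi h+\frac{|K|}h-P(K).$$
A disk has gain $\pi(\rho-h)^2/h\ge0$, and $dG=(\rho/h-1)\,dP$ by \eqref{grow}. A point of the tree, or its disk, is \emph{fat} if $\rho\ge h$ and \emph{thin} otherwise.

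For a set $\cB$ of branches at $z$, let
$$H(\cB)=\max_{R\ge1}R\sin\big(\min\{\theta_\cB(R),\pi/2\}\big)$$
be the height of $K_\cB^z\setminus B$. We call $\cB$ \emph{heavy} if $H(\cB)\ge h$. It is an \emph{anchor} if, in addition, $H(b)\le h$ for each $b\in\cB$. If $H(b)>h$, we can move $z$ into $b$. The height of what lies ahead is continuous along edges and vanishes near the leaves. So every heavy set leads to an anchor.

Let $\cB$ be an anchor at $z$, and write $\rho=\rho(z)$ and $c=c_{h,1}$. A branch $b$ \emph{exits} if $\theta_b(1)>0$. We will use the inequality
\begin{equation}\label{radial}
\sqrt{1+R^2\theta'^2}\ge\sqrt{1-\rho^2/R^2}+\rho|\theta'|
\end{equation}
and the function $\zeta(\rho)=2\int_\rho^1\sqrt{1-\rho^2/R^2}\,dR\ge0.15$. By concavity, $c(\theta)\ge\pi\theta/2$ for $\theta\le\arcsin h$. So \eqref{tail} and \eqref{radial} give, for an exiting branch,
\begin{equation}\label{exit}
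\Delta P(b)-\frac{|b\setminus B_z|}h\ge\zeta(\rho)-2\rho\,\theta_b(1)+c(\theta_b(1))>0.1 .
\end{equation}

We give weights $t_b$ to the branches of $\cB$. The branches which do not exit get weight $1$. So does one exiting branch, chosen to contain a disk of largest radius $\bar\rho$ among the exiting branches. The others get a common weight in $[0,1]$. It is chosen so that $\theta=\sum t_b\theta_b$ satisfies $\theta\le\theta_h$ on $[1,\infty)$, with equality at some radius $R_*$.

The \emph{head} of the anchor is
$$F=D(0,\rho)\cup\{Re^{i\varphi}:\rho\le R<R_*,\ |\varphi|<\theta(R)\}.$$
Its upper boundary curve ends at height $h$, on the circle of radius $R_*$. The branches reaching this circle have total weight at least $1$. By the triangle inequality, the length of this curve is therefore at most the weighted sum of the lengths for the branches. By \eqref{tail} and concavity, for $h\le r\le1$ the weighted parts beyond $R_*$ satisfy
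\begin{equation}\label{beyond}
\text{perimeter}-\frac{\text{area}}r\ge c_{r,R_*}(\theta_h(R_*))=\frac r2(\pi-2w)+\frac{R_*^2\,w(\theta_h(R_*))}r .
\end{equation}
What is left is the \emph{remainder} $P^\circ=\sum(1-t_b)\Delta P(b)$, $A^\circ=\sum(1-t_b)\Delta|b|$. It vanishes if only one branch exits. By \eqref{grow} and \eqref{exit}, the number $S^\circ=(A^\circ-hP^\circ)_+$ satisfies
\begin{equation}\label{rem}
S^\circ\le(\bar\rho-h)_+P^\circ,\qquad S^\circ\le|K_\cB\cap B_z|-|F\cap B| .
\end{equation}

The \emph{cost} of a curve is $2\int(ds-dx)$. For any set $\cB$ of branches at $z$ we put
$$\omega(\cB)=h\big(P(K_\cB)-\pi\rho\big)-|K_\cB\setminus B_z|-\frac{\pi h^2}2 .$$
If the branches of $K$ at $z$ are divided into $\cB$ and $\cB'$, then
\begin{equation}\label{omega}
|K\cap B_z|=hG(K)+\omega(\cB)+\omega(\cB').
\end{equation}

\begin{lemma}\label{halves}
\begin{enumerate}
\item If $\cB$ is an anchor, then $C=(\omega(\cB)-\sigma/2)/h$ is at least the cost of the upper boundary of $F$, starting from its first point on $\{x=0\}$.
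\item If $H(\cB)\le h$ and $K_\cB^z\supset D(s,h)$ with $s\ge0$, then $\omega(\cB)\ge\sigma/2-|Q(s)\setminus K_\cB^z|$.
\item Let $h$ and $g$ come from an admissible pair. If $\cB$ is an anchor at a fat point, with at least two exiting branches, then $|Q(0)\setminus K_\cB^z|\le h(C+g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Before reaching $\{x=0\}$, the upper and lower boundaries go around half of $D(0,\rho)$. This takes a length at least $\pi\rho$. Now (1) follows from \eqref{beyond} with $r=h$, \eqref{exit} and the inclusion $F\setminus B\subset\Sigma$. Statement (2) follows from \eqref{half}.

For (3), let $\bar\theta=\arcsin h$, $\theta_1=\theta_\cB(1)$ and $\theta_0=\inf_{(\rho,1]}\theta_\cB$. Let $Y$ be the value of $\text{perimeter}-\text{area}/h$ outside $B_z$. We claim that
$$Y\ge c(\bar\theta)+2\rho(\theta_1-\bar\theta)+(\pi h/2-2\theta_1)_+ .$$
If $\theta_1\ge\bar\theta$, this follows from concavity and $c(\bar\theta)/\bar\theta>1.7>2\rho$. If $\theta_1<\bar\theta$, the boundary of $F$ has to climb from the height $f=\sin\theta(1)$ to $h$. The calibration giving \eqref{tail} then yields
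$$Y\ge c(\theta(1))+4\int_f^h\sqrt{1-y^2/h^2}\,dy+\frac\pi2(\theta_1-\theta(1)),$$
and the claim follows since $w'/h\le2h$ on $[0,\bar\theta]$.

Inside $B_z$ we apply \eqref{radial} to each branch. Two of them cross the whole annulus, so the length there is at least $2\zeta(\rho)+2\rho(\theta_\cB(\rho+)+\theta_1-2\theta_0)$. The function $\zeta(\rho)+\rho(\pi-2\bar\theta)-2a$ vanishes at $\rho=h$ and increases. We obtain
$$C\ge\zeta(\rho)+4\rho(\theta_1-\theta_0)+(\pi h/2-2\theta_1)_+\ge\zeta(\rho)+\min\{4h,2\}\,(\pi h/4-\theta_0)_+ .$$
On the other hand,
$$\frac1h|Q(0)\setminus K_\cB^z|\le I-\frac{1-\rho^2}h\min\Big\{\theta_0,\frac{\pi h}4\Big\},\qquad I=\frac2h\int_\rho^1R\,\theta_h(R)\,dR .$$
The quantity $I$ increases with $h$. Taking $h=\min\{\rho,0.57\}$, one finds $I-\zeta(\rho)\le0.45$ and $I-\zeta(\rho)\le\frac\pi4(1-\rho^2)$ for $\rho\le0.813$. By \eqref{adm} this proves (3) for $\theta_0=0$ and for $\theta_0\ge\pi h/4$. In between, both bounds are affine in $\theta_0$.
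\end{proof}

\section{Estimates with two balls}\label{stwo}

In this section $h,\eps,m,\gamma,g$ come from an admissible pair, and
$$A_0=m+\pi h^2-2w(\arcsin h)=\pi h^2+4ah-\eps .$$
A \emph{thin tripod} is a thin point at which three branches contain fat points.

\begin{prop}\label{key}
Let $E$ be an analytic domain with $A_0\le|E|\le\pi$ and $m(E)\le m$. Assume that $g\ge\tau_0/h$, or that $E$ has no thin tripod. Then $G(E)\le\gamma$.
\end{prop}

We first bound the area that a curve can save in the corner $Q(1-h)$.

\begin{lemma}\label{corner}
Let $X:(0,h]\to[1-h,+\infty]$ be nonincreasing, with $X(y)\ge1-h+\sqrt{h^2-y^2}$ for $y\ge0.6h$. Then
$$\frac2h\int_0^h\big(\sqrt{1-y^2}-X\big)_+dy\le0.043+2\int_{\{X<\infty\}}\big(\sqrt{1+X'^2}-|X'|\big)\,dy .$$
\end{lemma}

\begin{proof}
For $v\in[0,1]$ we have
\begin{equation}\label{young}
v\le\sqrt{1+X'^2}-|X'|+(1-\sqrt{1-v^2})|X'| .
\end{equation}
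Let $(f,h)$ be the largest interval of this form, possibly empty, on which $X\le\sqrt{1-y^2}$. Put $x_0=\sqrt{1-f^2}=a+t$ and $\xi=X-1+h$. Write $\ell=x_0-1+h=2h\sin\varphi$, so that $\varphi\le\pi/6$.

On $(f,h)$ take $hv=\min\{\xi,\ell-\xi\}$. Then
$$\sqrt{1-y^2}-X\le hv+\big(\ell-2\sqrt{h^2-y^2}\big)_+-\big(x_0-\sqrt{1-y^2}\big).$$
Multiply by $2/h$ and integrate. The last term of \eqref{young} and the middle term above contribute together at most
$$4h\big(\sin\varphi\,(2-\cos\varphi)-\varphi\big)\le0.174\,\ell^3/h^2 .$$
The last term above contributes at most $-at^2/h^2$.

Below $f$ we have $X\ge x_0$, and we take $hv=(\sqrt{1-y^2}-X)_+\le(1-X)_+$. Then $v\le0.32$, and the last term of \eqref{young} contributes at most $0.35(1-x_0)^3/h^2$. The sum of these contributions is
$$h^{-2}\big[0.174(a+h-1+t)^3-at^2+0.35(1-a-t)^3\big].$$
This is a concave function of $t\in[0,1-a]$. Its maximum is less than $0.0425$ for $0.26\le h\le0.57$; the largest value occurs near $h=0.52$, $t=0.05$.
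\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
A subtree is \emph{reduced} if all its leaves are fat. It is \emph{long} if it has heavy sets of branches at two points $z_1,z_2$, possibly equal, which share no edge with each other or with the path $[z_1,z_2]$.

\medskip\noindent\textbf{Step 1. Reduction to long subtrees.}
Let $K$ be the smallest subtree containing all fat points. Adding thin points does not increase the gain. If $K$ is empty or $|K|\le A_0$, we enlarge it to a subtree of area $A_0$. Lemma \ref{oneball}(1) then gives $G(E)\le-\eps/h\le\gamma$.

Suppose that $|K|>A_0$ and that $K$ is not long. Start from a leaf and move into a branch whose height $H$ exceeds that of the set of the other branches, as long as there is one. Where we stop, let $b$ be a branch of largest height $h'$. Then $0<h'<h$. Both $\{b\}$ and the set of the other branches are anchors for the width $h'$. By \eqref{omega} and Lemma \ref{halves}(1),
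$$P(K)\ge\pi h'+\frac{|K|-m+\sigma(h')}{h'} .$$
Since $|K|>A_0$, the right-hand side is decreasing for $h'\le h$. Again $G(E)\le G(K)\le-\eps/h$.

It remains to prove that $G(K)\le\gamma$ for every long reduced subtree $K$.

\medskip\noindent\textbf{Step 2. A minimal counterexample.}
Suppose that this fails. Among the counterexamples, consider those for which the number of leaves plus the number of components of $\{\rho\ge h\}$ is least. Among these, choose $K$ with perimeter within $0.1$ of the infimum. We may assume that the two heavy sets are anchors $\cB_1,\cB_2$, at $z_1,z_2$. We write $B_i=B_{z_i}$, we denote the heads by $F_i$, and $j$ is always the index different from $i$.

Remove $\cB_1$ and $\cB_2$ from $K$. In what remains, a \emph{core} is a component of $\{\rho\ge h\}$ which meets $[z_1,z_2]$. An \emph{arm} is a branch leaving the union of $[z_1,z_2]$ and the cores; it is attached at a point where $\rho\le h$. Cores and arms are called \emph{blocks}. Cores have nonnegative gain. Arms have $\Delta G>0$, since otherwise we could remove them. A block $A$ \emph{fits} $B_i$ if $A^{z_i}\subset B\cup\Sigma$.

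A \emph{node} $V$ is a core with its arms, or a thin point of $[z_1,z_2]$ with its arms (at least one). Let $K_i(V)$ be the part of $K$ on the side of $\cB_i$, with $V$ included. It is reduced, and
\begin{equation}\label{split}
G(K)\le G(K_1(V))+G(K_2(V)).
\end{equation}
By \eqref{exit} and minimality, $G(K_i(V))\le\gamma$ if $K_i(V)$ is long. Since $\gamma\le0$, we conclude that
\begin{equation}\label{notboth}
K_1(V)\text{ and }K_2(V)\text{ are not both long.}
\end{equation}
If a block of $K_i(V)$ does not fit $B_i$, then $K_i(V)$ is long. In particular, every block fits at least one of the two balls.

An arm is \emph{covered} by $B_i$ if this ball contains every fat disk of the arm which is joined to its base by a path where $\rho>0.6h$. A core is \emph{covered} by $B_i$ if it lies in $B_i$ and, in case it contains $z_j$, two more conditions hold:
\begin{itemize}
\item only one branch of $\cB_j$ exits;
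\item the \emph{crest} of $F_j$, translated by $(|z_1-z_2|,0)$, lies in $B$.
\end{itemize}
Here the crest is the part of $F_j\setminus\Sigma$ inside the first radius $R\ge\rho(z_j)$ at which $\theta(R)\le\theta_h(R)$.

\medskip\noindent\textbf{Step 3. Every block is covered by one of the balls.}
This is the case of the mask. We assign each block to a ball which covers it.

Let $K_0=K_{\cB_1}\cup[z_1,z_2]\cup K_{\cB_2}$. Straighten the path and attach the two heads, pointing outwards. Let $u$ be the sum of the characteristic functions of these three sets, minus those of the two junction disks. Let $B_i'$ be the unit disk centered at the new position of $z_i$. The upper boundary is a curve $\Gamma$ joining two points at height $h$, at horizontal distance $\ell$. Let $\Sigma'$ be the part of $\Sigma$ between the two end arcs, and put
$$N=\int_{\Sigma'}(1-u)_+,\qquad J=\int_\Sigma(u-1)_+ .$$
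Since $\rho<a$, the set $\{u\ge2\}$ lies in $B_1'\cup B_2'$. We split $J=J_1+J_2$ accordingly.

Outside $\Sigma$ we write $u=u_1+u_2$. The function $u_i$ takes the straightened disks of the cores assigned to $B_i$, the crests attached to these cores, and the rest of $F_i$. We set
$$S_i=\int u_i+J_i+S_i^\circ .$$

We first estimate $|K_0\cap B_i|$. For the near head we use \eqref{rem}. For the path we use Lemma \ref{straight}, and note that the area added along a core assigned to $B_i$ lies entirely in $B_i$. For the far head, consider a circle of radius $R\le1$ around $z_j$. The ball $B_i$ cuts an arc on it, and this arc shrinks when the centers move apart. Among sets of given length, the opposite arc has the least intersection with it. For $R>1$ the head does not meet the ball. A crest included in $u_i$ is counted entirely, by the definition of a covered core. Thus
\begin{equation}\label{count}
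|K_0\cap B_i|\ge(\sigma-N)_++S_i .
\end{equation}

Let $S=\min\{N-\eps,m\}\ge0$, and choose $\beta$ by Lemma \ref{finite}. From $8wr^2\le m\le4h$ we get $r\le1$ and $w\le\pi/4$. We apply Lemma \ref{drop} on the line $\{y=h\}$ to $u_1$, $u_2$ and $(1-u)_+$, whose traces have total integral at least $\ell$. We also apply it, with the angle $\pi/2$, to $(u-1)_+$ in $\Sigma$. This gives the term $2\sqrt{\pi J}\ge2\sqrt{2w}(\sqrt{J_1}+\sqrt{J_2})$. The four total variations add up to at most the length of $\Gamma$.

If $S_i^\circ>0$, then $u_i$ takes all of $F_i\setminus\Sigma$, so $U\ge\bar\rho-h$ in Lemma \ref{drop}. By \eqref{rem},
$$P_i^\circ-\frac{A_i^\circ}r\ge(1-\cos\beta)P_i^\circ-\frac{S_i^\circ}r\ge\kappa S_i^\circ-\frac{S_i^\circ}r,$$
so that $S_i^\circ$ can be added to the area in the first inequality of that lemma. We add \eqref{beyond} for both heads and use the subadditivity of $\psi$. The result is
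\begin{equation}\label{action}
P(K_0)-\frac{|K_0|}r\ge r(\pi-2w)+\psi(S_1)+\psi(S_2)+\psi_+(N).
\end{equation}

We now add the rest of $K$ piece by piece, increasing the $S_i$ so that \eqref{count} and \eqref{action} remain true. We cut each arm at the first points where $\rho\le0.6h$. There are two kinds of pieces.

\emph{Pieces beyond a cut.} Such a piece $A$ contains a fat disk and fits some $B_i$. Let $Z=|A^{z_i}\setminus\Sigma|$. As the base disk is thin, $Z\le\Delta|A\cap B_i|$. We use the calibration of \eqref{tail} inside $\Sigma$, with both signs of its horizontal component, and Lemma \ref{drop} outside. This gives $P(A)-|A|/r\ge r(\pi-2w)+\psi(Z)$. For the base disk the same quantity is at most $\pi r-\pi r(1-0.6\cos\beta)^2$. By \eqref{w}, $\Delta P-\Delta|A|/r\ge\psi(Z)$, and we replace $S_i$ by $S_i+Z$.

\emph{Covered pieces.} These are the branches of the cores off $[z_1,z_2]$, and the arms up to the cuts. Their fat disks lie in the assigned ball $B_i$. Their thin points contribute $dP-d|K|/r\ge0$. Let $\rho_0$ be the larger of $h$ and the radius at the base. Write the area added at fat points as $Z=\pi(\rho_1^2-\rho_0^2)$. By \eqref{grow}, $\pi(\rho^2-\rho_0^2)$ never exceeds the part of $Z$ already added. So the perimeter added at fat points is at least $2\pi(\rho_1-\rho_0)$.

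If $\rho_0+\rho_1\le2r$, this perimeter is at least $Z/r$, and we leave $S_i$ unchanged. Otherwise we replace $S_i$ by $S_i+Z$. This is allowed provided that
\begin{equation}\label{store}
\sqrt{S_i}+\sqrt{S_i+Z}\ge\sqrt{2w}\,(\rho_0+\rho_1).
\end{equation}
Let $\phi(\rho)=|D(0,\rho)\setminus\Sigma|^{1/2}=\rho\sqrt{2w(\arccos(h/\rho))}$. This function is concave for $\rho\ge h$, with $\phi(h)=0$ and $\phi(r)=r\sqrt{2w}$. By the definition of $u_i$ we have $S_i\ge\phi(\rho_0)^2$, so it suffices to treat the case of equality. The difference of the two sides of \eqref{store} then increases with $\rho_1$. If $\rho_0\ge r$, \eqref{store} holds for $\rho_1=\rho_0$. If $\rho_0<r$, then for $\rho_1=2r-\rho_0$ it reads
$$\pi r(r-\rho_0)\ge\phi(r)\big(\phi(r)-\phi(\rho_0)\big).$$
By concavity the right-hand side is at most $2wr^2(r-\rho_0)/(r-h)$, and \eqref{w} concludes.

So \eqref{count} and \eqref{action} hold for $K$. By \eqref{count}, $S_i\le S$. Since $\psi$ is concave and $\psi(S)\le0=\psi(0)$, we have $\psi(S_i)\ge\psi(S)$. Hence
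$$P(K)\ge\Psi(\beta,S)-\frac{\pi-|K|}r\ge L-\frac{\pi-|K|}h .$$
This says that $G(K)\le\gamma$, a contradiction.

\medskip\noindent\textbf{Step 4. Some block is covered by neither ball.}
Let $V$ be its node. We will use that a fat disk not contained in $B_i$ contains a disk of radius $h$ centered at distance at least $1-h$ from $z_i$.

If $V$ is a thin point with its arms, it is a thin tripod, so $g\ge\tau_0/h$. If $K_i(V)$ is not long, then \eqref{omega} and Lemma \ref{halves}(1),(2) give $G(K_i(V))\le(\tau_0-\eps)/h\le\gamma/2$. If it is long, then $G(K_i(V))\le\gamma\le\gamma/2$. This contradicts \eqref{split}.

So $V$ has a core. If another core contains some $z_i$ and does not fit $B_i$, we replace $V$ by the node of that core. In this case all blocks fit $B_j$, by \eqref{notboth}. Now every core outside $V$ which contains $z_i$ fits $B_i$. Moreover, for each $i$ one of the following holds.
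\begin{itemize}
\item[(a)] $K_i(V)$ has a core, or an arm which is attached to a core and fits $B_i$, with a fat disk not contained in $B_i$.
\item[(b)] An arm of $V$ is covered by neither ball and does not fit $B_i$.
\item[(c)] $z_j\in V$, and one of the two additional conditions of Step 2 fails.
\end{itemize}

The \emph{links} are the paths between consecutive cores, together with two end links. The $i$-th end link is the union of $K_{\cB_i}$ and the path from $z_i$ to the nearest core. The cost of a link is that of its upper boundary, after straightening the path and replacing $K_{\cB_i}$ by $F_i$. This boundary starts and ends at the tops of the junction disks, or at the end of the head. If $z_i$ is fat, we take instead the number $C$ of Lemma \ref{halves}(1). Let $C_i$ be the total cost of the links in $K_i(V)$.

We estimate $|K\cap B_1|$ by adding the pieces in order, starting from $z_1$. We draw $z_1$ at the origin and $z_2$ to the right. Up to $V$ we maintain an inequality
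\begin{equation}\label{run}
\text{area counted in }B_1\ \ge\ \sigma-\tau(s)+h\,(\text{gains and costs counted}),
\end{equation}
where $s$ is at least the distance from $z_1$ to the current junction.

\emph{The first link.} If $z_1$ is thin, we get \eqref{run} with $s$ equal to the length of its path. This follows from Lemma \ref{straight}, \eqref{rem} and \eqref{beyond} with $r=h$. If $z_1$ is fat, we apply \eqref{omega} and Lemma \ref{halves}(2) to the union of $K_{\cB_1}$ and the core containing $z_1$. If this core does not fit $B_1$, we apply them to $K_{\cB_1}$ alone and then add the core as below.

\emph{A link between two cores.} Let $\ell$ be its length, and straighten it over $[s,s+\ell]$. Let $O$ be the part of $\Sigma$ that it misses over this interval. By Lemma \ref{straight} it adds at least $\tau(s)-\tau(s+\ell)-|O\cap B|$. Moreover, $-|O|=h(\text{gain}+\text{cost})$.

\emph{A block $A$ attached along a disk of radius $h$.} Let $s_0\le s$ be the distance from $z_1$ to the center of this disk. Let $s_1$ be the maximum of $|z-z_1|+\rho(z)-h$ over the fat points of $A$. Then $A^{z_1}$ contains $D(s_0,h)$ and $D(s_1,h)$. Applying \eqref{half} at both ends, we get
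$$hG(A)\le|A^{z_1}\setminus\Sigma|-\big|(\Sigma\cap\{s_0<x<s_1\})\setminus A^{z_1}\big| .$$
So if $A$ fits $B_1$, it adds at least $\tau(s)-\tau(s')+hG(A)$, where $s'=\max\{s,s_1\}$ is the new value of $s$. For a core, $A^{z_1}$ contains all the intermediate disks. So a core adds at least $\tau(s)-\tau(s')$ even if it does not fit. In both cases the area $|A^{z_1}\cap Q(s')|$ can be added as well.

\emph{Other arms.} An arm attached at a thin point adds at least $h\,\Delta G$ if it fits, by \eqref{half}. Arms which do not fit are ignored for the moment.

From now on $s$ denotes the value reached after $V$. We continue beyond $V$ with the same rules. However, we count neither the gain nor the cost of a link, and we keep its term $|O\cap B|$. A core outside $V$ containing $z_2$ is simply straightened along the path, and $F_2$ is attached as in Step 3. We obtain
\begin{equation}\label{window}
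m\ge\sigma-N_1+h(G_1+C_1).
\end{equation}
Here $G_1$ is the sum of the gains counted, and $N_1\le\tau(s)$ is the area still missing. The same inequality holds for $B_2$. Each link is counted once and each block at least once, so $G(K)\le G_1+G_2$. We claim that
\begin{equation}\label{claim}
N_1\le h(g+C_2),
\end{equation}
and likewise with the indices exchanged. Adding the two inequalities \eqref{window} then gives $G(K)\le2g-2\eps/h=\gamma$, a contradiction.

In case (c), if several branches of $\cB_2$ exit, we use $K_{\cB_2}^{z_2}$ in place of $F_2$. Then \eqref{claim} follows from Lemma \ref{halves}(3). If instead the translated crest leaves $B$, the translated head fills the strip up to $\partial B$, and $N_1\le0$.

In cases (a) and (b), follow the upper boundaries of the links beyond $V$. Let $X(y)$ be the abscissa where they first come down to the height $y$, ignoring the part of $\partial F_2$ behind the center of the head. Set $X(y)=\infty$ if there is no such point. The strip is filled to the left of $X$, the function $X$ is nonincreasing, and
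$$C_2\ge2\int\big(\sqrt{1+X'^2}-|X'|\big)\,dy .$$

These links start from a disk $D(s_2,\rho_2)$. This disk is $D(s,h)$ if $z_2\notin V$, and $D(|z_1-z_2|,\rho(z_2))$ otherwise. Let
$$d=\Big(1-0.2h-s_2-\sqrt{\rho_2^2-0.36h^2}\Big)_+$$
be the horizontal gap, at height $0.6h$, between its boundary and that of $D(1-h,h)$. This gap decreases with the height, so $X+d$ satisfies the assumptions of Lemma \ref{corner}.

An area $1.2hd$ of $K\cap B_1$ has not been used yet. Indeed, if $z_2\in V$, the crescent between $D(s_2,\rho_2)$ and $D(s,h)$ is filled both by $V$ and by the head. In case (b) there is also the ignored arm. It contains a path with $\rho>0.6h$ leading to a fat disk not contained in $B_1$. By Lemma \ref{straight} it adds at least $1.2h(1-h-s)_+$. Therefore
$$N_1\le2\int_0^h\big(\sqrt{1-y^2}-X\big)_+dy-1.2hd .$$

If $X(0.4h)\ge1$, only heights in $[0.4h,h]$ contribute. Then $N_1\le2\int(\sqrt{1-y^2}-X-d)_+dy$, and \eqref{claim} follows from Lemma \ref{corner}.

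If $X(0.4h)<1$, the links descend by $0.6h$ over a horizontal distance at most $1$. Thus $C_2\ge C_h\ge\tau_0/h-g$ by \eqref{adm}. In case (a) we have $s\ge1-h$, so $N_1\le\tau_0$ and \eqref{claim} holds. Case (b) cannot occur. Indeed, $K_1(V)$ would be long, so $K_2(V)$ would not be, and all its blocks would fit $B_2$. Then \eqref{run} for $B_2$, with $s\ge1-h$, would give
$$G(K_2(V))\le\frac{\tau_0-\eps}h-C_2\le\frac\gamma2\le0 .$$
Together with $G(K_1(V))\le\gamma$, this contradicts \eqref{split}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sproof}

Thin tripods will be excluded by a bound on the curvature.

\begin{lemma}\label{tripod}
Let $E$ be an analytic domain whose curvature lies in $[-\kappa_-,\kappa_+]$, with $\kappa_\pm>0$. If $E$ has a thin tripod, then
$$P(E)\ge\frac{3\pi}{\kappa_+}+\frac\pi{\kappa_-}+2\sqrt{\Big(\frac1{\kappa_+}-\frac{\sqrt3}2h\Big)_+\Big(\frac1{\kappa_+}+\frac1{\kappa_-}\Big)} .$$
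\end{lemma}

\begin{proof}
Along the boundary arc of a branch, the tangent turns by $2\alpha$. In each of the three branches, follow a path from the thin point $z$ to a fat point. Where $\rho$ is minimal, the outgoing half-angle is at least $\pi/2$. So $\partial E$ has three disjoint arcs which turn by at least $\pi$, and the rest turns by at most $-\pi$. This gives the first two terms.

One of the branches has $\alpha\le\pi/3$ at $z$. Its path crosses the chord between the two contact points. So the minimum $\rho_0$ is at most $\sqrt3h/2$ and is attained at an interior point, where $\alpha=\pi/2$. On the arc beyond this point, the tangent angle $\vartheta$ goes from $0$ to $\pi$, and $\int\sin\vartheta\,ds=2\rho_0$. The part where $\vartheta\in[0,\pi]$ has length at least $\pi/\kappa_+$, and it contributes at least $2/\kappa_+$ to this integral. If the rest has length $\ell$, then by the bounds on $\vartheta'$ it contributes at least $-\ell^2/(2/\kappa_++2/\kappa_-)$. This gives the last term.
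\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Omega$ be a minimizer of area $\pi$, given by Theorem \ref{exist}. Suppose that its ratio $c_0$ is less than $c_*$. Put $t=m(\Omega)/\pi=1-\lambda/2$.

\medskip\noindent\textbf{Step 1. We have $\lambda<1.62$.}
The mean of $|\Omega\setminus(\Omega+v)|$ over the directions of $v$ is at most $|v|P(\Omega)/\pi$. Averaging over $|v|<s\le1$, we get $\pi(1-t/s^2)\le2sP(\Omega)/(3\pi)$. If $t\le0.19$, the choice $s^2=3t$ gives $P(\Omega)\ge\pi^2/\sqrt{3t}>P_*(\lambda)$, which is false.

\medskip\noindent\textbf{Step 2. There are no holes.}
Suppose that filling the holes adds an area $\pi v>0$. It saves a length at least $2\pi\sqrt v$. If $v\ge\lambda/2$, then $\delta\ge\sqrt v+\sqrt{1+v}-1>c_*\lambda^2$, because $\lambda<1.62$.

So $v<\lambda/2$, and the filled set has $\rho<1$. After an analytic approximation, we remove an area $\pi v$ by pruning the medial axes and shrinking disks. By \eqref{grow} this saves a further length $\pi v$. The resulting set has asymmetry at least $\lambda-2v$. Hence $c_0\lambda^2\ge\sqrt v+v/2+c_0(\lambda-2v)^2$, which implies
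$$v^{-1/2}+4c_*v+\tfrac12\le4c_*\lambda .$$
The left-hand side exceeds $2.69$ and the right-hand side is less than $2.55$. So the components of $\Omega$ are Jordan domains.

\medskip\noindent\textbf{Step 3. We have $\lambda<1$.}
Suppose that $\lambda\ge1$, and take the pair given by Lemma \ref{num}. Let $\mu=P_*(\lambda)/2\pi$. We claim that every analytic domain $E\subset\Omega$ satisfies $P(E)\ge2\mu|E|$. Approximating the components from inside then gives $P(\Omega)\ge P_*(\lambda)$, a contradiction.

For $|E|\le\pi/\mu^2$ the claim is the isoperimetric inequality. For $|E|\ge A_0$, Proposition \ref{key} gives
$$P(E)\ge\pi h-\gamma+\frac{|E|}h\ge\frac{|E|}\pi L\ge2\mu|E| .$$
In between we use Lemma \ref{oneball}(1), with $\eta\le h$ defined by $|E|-m=\pi\eta^2-2w(\arcsin\eta)$. Its bound has derivative $1/\eta$ with respect to $|E|$, so it is concave, and it suffices to check the endpoints. At $A_0$ it equals $\pi h+(A_0+\eps)/h\ge\pi h-\gamma+A_0/h$. At $\pi/\mu^2$ it is at least $4+5\eta\ge4+5\sqrt{\mu^{-2}-t}$. With $\mu=1+4c_*(1-t)^2$, this exceeds $2\pi/\mu$ for $0.19\le t\le0.5$.

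\medskip\noindent\textbf{Step 4. The set $\Omega$ is connected.}
Suppose not, and let $\pi v<\pi$ be the area of its largest component. If $v\le1/2$, then $\delta\ge\sqrt2-1>c_*\lambda^2$. So $v>1/2$. This component has asymmetry at least $2(1-t/v)$, and therefore
$$4c_0(1-t)^2=\delta\ge\sqrt v+\sqrt{1-v}-1+4c_0(v-t)_+^2 .$$
As $t\ge1/2$, we have $(1-t)^2-(v-t)_+^2\le v(1-v)$. But $\sqrt v+\sqrt{1-v}-1\ge4(\sqrt2-1)v(1-v)$ and $c_0<\sqrt2-1$, a contradiction.

\medskip\noindent\textbf{Step 5. Conclusion.}
As in \cite[Lemma 3.5]{CL2}, we move a small area $v$ from one point of the boundary to another. This decreases $\lambda$ by at most $2v/\pi$. By minimality, the oscillation of the curvature is therefore at most $8\delta/\lambda=8c_0\lambda$.

We convolve the arclength parametrization of $\partial\Omega$ with the heat kernel, for a short time, and rescale. This gives an analytic domain $E$ of area $\pi$. Writing now $\lambda=\lambda(E)$, we have $\lambda<1$ and $P(E)<P_*(\lambda)$, and the oscillation of the curvature is less than $8c_*\lambda$. By Lemma \ref{oneball}(2), $\lambda>0.68$. Take the pair given by Lemma \ref{num}.

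If $\lambda\le0.95$, then $E$ has no thin tripod. Indeed, suppose that it has one. For $\lambda\le0.894$, Lemma \ref{tripod} gives
$$P(E)\ge\frac{\pi(1+\sqrt3)^2}{8c_*\lambda}>P_*(\lambda).$$
For $0.894\le\lambda\le0.95$ we may take $\kappa_++\kappa_-=2.988$, and $\sqrt3h/2\le0.402$. Splitting the range of $\kappa_+$ at $2.05$, $2.15$ and $2.27$, we see that Lemma \ref{tripod} gives $P(E)>8.52>P_*(0.95)$. Both conclusions are false.

If $\lambda\ge0.95$, then $g\ge\tau_0/h$. So Proposition \ref{key} applies in all cases. It gives $P(E)\ge\pi h+\pi/h-\gamma=L\ge P_*(\lambda)$, the final contradiction.
\end{proof}

\section{Perspectives}
The following questions are left open.
\begin{description}
\item[Uniqueness] We proved that the mask is optimal, but not that it is the only optimal set up to similarities. This would require following the equality cases of Section \ref{stwo} through the approximation by analytic domains.
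\item[Prescribed asymmetry] The sets satisfying only the first equation in \eqref{maskeq} form a one-parameter family. It would be interesting to know for which values of $\lambda$ they minimize the perimeter.
\item[Higher dimensions] The proof uses that the medial axis is a tree, and that $d|K|=\rho\,dP$. Both facts are special to the plane.
\end{description}

\end{document}
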